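\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\enom}{e_{\mathrm{nom}}}
\newcommand{\eadv}{e_{\mathrm{adv}}}
\newcommand{\Ra}{\mathcal{R}_{\mathrm{a}}}
\newcommand{\Rb}{\widetilde{\mathcal{R}}_{\mathrm{a}}}
\newcommand{\Rc}{\overline{\mathcal{R}}_{\mathrm{a}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{A Short Proof of the Performance--Robustness Tradeoff
for Abstaining Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we revisit a theorem of Al Makdah, Katewa, and
Pasqualetti: enlarging the region on which a classifier abstains
raises its nominal error and lowers its adversarial error. We obtain
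both inequalities from one observation, namely, that the nominal
accuracy and the adversarial error are integrals of nonnegative
functions over the set where the classifier answers. The proof takes
three sentences. It also gives the necessary and sufficient condition
for the inequalities to be strict, a condition that the original
statement omits. The same argument covers multi-class problems and
finite datasets.
\end{abstract}

\section{Introduction}

A small and carefully chosen change to the input can cause an accurate
classifier to return a wrong label \cite{szegedy}. One defense is to
keep the decision boundaries where they are and to withhold the
decision on part of the observation space. Some attacks are then
stopped, but some correct decisions on clean data are lost. Al Makdah,
Katewa, and Pasqualetti formalized this tradeoff for binary hypothesis
testing \cite[Theorem III.1]{akp}. Their proof separates the two
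classes, separates misclassification from abstention, and subtracts
the resulting expansions. We show that these steps can be dropped if,
on clean data, one counts successes instead of errors.

\textbf{Contributions.} First, we prove both inequalities of the
tradeoff by a single argument, directly from the definitions, for
arbitrary dimension, densities, and nested abstain regions. Second, we
determine when the inequalities are strict. They are stated as strict
in \cite{akp} with no positivity hypothesis, and in that literal form
they are false (Example~\ref{ex:strict}). We prove the weak
inequalities in all cases, and the strict ones in every case in which
they are true. Third, as by-products, we recover the design conditions
of \cite{akp} without Lagrange multipliers, and we prove the
multi-class tradeoff that is studied there numerically.

\textbf{Related work.} Integrating over the set of accepted inputs is
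a classical device in the theory of the reject option, and we claim no
credit for it. It goes back at least to Chow \cite{chow}, and it is
used for an arbitrary fixed classifier in \cite{franc}. In the
adversarial setting, \cite{abbasi} observed the tradeoff
experimentally. Further, \cite{laidlaw} defined the same nominal error
together with a worst-case adversarial error and, for a classifier
that abstains near its decision boundary, computed the former and
bounded the latter. For arbitrary nested regions, the only earlier
proof we know is the one in \cite{akp}, with which we compare ours in
Remark~\ref{rem:compare}. The exchange argument that we use for the
design conditions is the one behind the Neyman--Pearson lemma
\cite{np}.

\textbf{Paper's organization.} We define the two errors in
Section~\ref{sec:setup}. The tradeoff, the design conditions, and the
counterexample appear in Section~\ref{sec:tradeoff}.
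Section~\ref{sec:multi} treats multi-class problems, and
Section~\ref{sec:end} gives closing remarks.

\section{Problem setup and error metrics}\label{sec:setup}

We adopt the model of \cite{akp}. The true class $y\in\{0,1\}$ equals
$i$ with probability $p_i$. Given $y=i$, the clean observation
$x\in\mathbb{R}^d$ has density $f_i$, and the perturbed observation
$\tilde x$ has density $\tilde f_i$. The four densities are fixed and
arbitrary, and all sets and functions are measurable.

A fixed rule $h:\mathbb{R}^d\to\{0,1\}$ defines the decision regions
$\mathcal{R}_i=h^{-1}(i)$. Given an abstain region
$\Ra\subseteq\mathbb{R}^d$, the classifier abstains on $\Ra$ and
outputs $h(z)$ at each point $z$ of the complement $\Rc$.

\begin{definition}{\bf\emph{(Nominal error)}}\label{def:nom}
On clean data, a wrong label and an abstention both count as errors:
\[
  \enom(\Ra)=\Prob[\,h(x)\neq y \text{ or } x\in\Ra\,].
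\]
\end{definition}

\begin{definition}{\bf\emph{(Adversarial error)}}\label{def:adv}
On perturbed data, only a wrong label that is actually output counts
as an error:
\[
  \eadv(\Ra)=\Prob[\,h(\tilde x)\neq y \text{ and }
  \tilde x\notin\Ra\,].
\]
\end{definition}

These are Definitions 1 and 2 of \cite{akp}, where the same
probabilities are written out class by class.

\section{Tradeoff between the two errors}\label{sec:tradeoff}

At a point $z$, the rule is right if the class is $h(z)$ and wrong if
the class is $1-h(z)$. Accordingly, we set
\[
  u(z)=p_{h(z)}\,f_{h(z)}(z),\qquad
  v(z)=p_{1-h(z)}\,\tilde f_{1-h(z)}(z).
\]

\begin{theorem}{\bf\emph{(Tradeoff for nested abstain regions)}}
\label{thm:main}
Let $\Ra\subseteq\Rb$ and $\D=\Rb\setminus\Ra$. Then
\begin{equation}\label{eq:gaps}
\begin{aligned}
  \enom(\Rb)-\enom(\Ra)&=\int_{\D}u\,dz\;\ge 0,\\
  \eadv(\Ra)-\eadv(\Rb)&=\int_{\D}v\,dz\;\ge 0.
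\end{aligned}
\end{equation}
Each inequality is strict if and only if its integrand is not almost
everywhere zero on $\D$. In particular,
\[
  \enom(\Ra)<\enom(\Rb),\qquad \eadv(\Ra)>\eadv(\Rb)
\]
whenever $\D$ has positive volume, the priors are positive, and the
densities are positive on $\D$.
\end{theorem}

\begin{IEEEproof}
The pairs $(y,x)$ and $(y,\tilde x)$ have joint densities $p_if_i(z)$
and $p_i\tilde f_i(z)$, so Definitions~\ref{def:nom}
and~\ref{def:adv} give
\begin{equation}\label{eq:key}
\begin{aligned}
  1-\enom(\Ra)&=\Prob[\,y=h(x),\ x\notin\Ra\,]
     =\int_{\Rc}u\,dz,\\
  \eadv(\Ra)&=\Prob[\,y\neq h(\tilde x),\ \tilde x\notin\Ra\,]
     =\int_{\Rc}v\,dz.
\end{aligned}
\end{equation}
Replacing $\Ra$ with $\Rb$ deletes $\D$ from the domain of
integration, which is \eqref{eq:gaps}. A nonnegative function has
integral zero exactly when it is zero almost everywhere, which settles
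strictness.
\end{IEEEproof}

In words, a classifier that answers less often gives fewer right
answers on clean data and fewer wrong answers on perturbed data. The
statement in \cite{akp} also partitions each abstain region into two
pieces and assumes that the pieces are nested. We use only
$\Ra\subseteq\Rb$, so every pair of regions allowed there is covered.

\begin{remark}{\bf\emph{(Comparison with the original proof)}}
\label{rem:compare}
The proof in \cite{akp} writes $\enom(\Rb)$ as four integrals, splits
them into six, cancels four against $\enom(\Ra)$, and leaves $\eadv$
to a second, analogous computation. That proof is already elementary,
and both proofs ultimately rest on the additivity of the integral. The
saving is that \eqref{eq:key} gives the two metrics the same form, so
there is no partition by class, no expansion to cancel, and no second
computation. Formula \eqref{eq:gaps} also corrects an index slip in
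the last display of that proof (arXiv version), which integrates
$p_i\tilde f_i$ over $\D\cap\mathcal{R}_i$ where
$p_{1-i}\tilde f_{1-i}$ is needed. \fin
\end{remark}

We now apply \eqref{eq:gaps} to the design problem of \cite{akp}. Let
$d=1$, let $h$ change value at the points $b_1<\dots<b_n$, and let
$\Ra(\gamma)=\bigcup_i[b_i-\gamma_{i1},\,b_i+\gamma_{i2}]$. For a
budget $\zeta$, consider
\begin{equation}\label{eq:design}
  \min_{\gamma\ge0}\ \eadv(\Ra(\gamma))
  \quad\text{s.t.}\quad \enom(\Ra(\gamma))\le\zeta .
\end{equation}

\begin{theorem}{\bf\emph{(Conditions for an optimal abstain region)}}
\label{thm:design}
Let $\gamma$ solve \eqref{eq:design}. Assume that its entries are
positive, that the $n$ intervals are disjoint, and that $u$ and $v$
are continuous and positive at their endpoints. Then
$\enom(\Ra(\gamma))=\zeta$, and $v(s)u(t)=v(t)u(s)$ for any two
endpoints $s$ and $t$.
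\end{theorem}

\begin{IEEEproof}
If $\enom(\Ra(\gamma))<\zeta$, then by \eqref{eq:gaps} a small outward
move of an endpoint is feasible and lowers $\eadv$, which contradicts
optimality. Next, suppose that $v(s)/u(s)>c>v(t)/u(t)$ for some $c$,
so that $v>cu$ near $s$ and $v<cu$ near $t$. Move $s$ outward and $t$
inward, adding a short interval $I$ and removing a short interval $J$
with $\int_I u=\int_J u=\varepsilon>0$. By \eqref{eq:gaps}, $\enom$ is
unchanged, while $\eadv$ falls by
$\int_I v-\int_J v>c\varepsilon-c\varepsilon=0$. This again
contradicts optimality.
\end{IEEEproof}

\begin{remark}{\bf\emph{(Relation to the multiplier conditions)}}
By \eqref{eq:gaps}, the derivatives of $\enom$ and $\eadv$ with
respect to the entry of $\gamma$ that moves $s$ are $u(s)$ and
$-v(s)$. Hence the conclusions above are those of
\cite[Theorem III.2]{akp}. Our regularity assumptions are not stated
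there. They correspond to that proof's use of error formulas for
non-overlapping intervals, of nonzero derivatives, and of a Lagrangian
with no multipliers for $\gamma\ge0$. \fin
\end{remark}

Finally, we show that the strict tradeoff does require a hypothesis,
even when the abstain region grows by a positive length on both sides
of the decision boundary.

\begin{example}{\bf\emph{(Failure of strictness for uniform
distributions)}}\label{ex:strict}
Let $d=1$, $p_0=p_1=1/2$, and $h(z)=1$ exactly when $z>0$. Let $f_0$,
$f_1$, $\tilde f_0$, and $\tilde f_1$ be uniform on $[-3,-2]$,
$[2,3]$, $[1,2]$, and $[-2,-1]$, respectively. Then $u=1/2$ on
$2\le|z|\le3$ and $v=1/2$ on $1\le|z|\le2$, and each is zero
elsewhere. From \eqref{eq:key} we get
\[
\begin{array}{c|ccc}
  \Ra   & [-1,1] & [-2,2] & [-3,3]\\ \hline
  \enom & 0 & 0 & 1\\
  \eadv & 1 & 0 & 0
\end{array}
\]
Both enlargements satisfy the hypotheses of
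\cite[Theorem III.1]{akp}. Yet the first leaves $\enom$ unchanged, and
the second leaves $\eadv$ unchanged. \fin
\end{example}

\section{Multi-class problems and finite datasets}\label{sec:multi}

Definitions~\ref{def:nom} and~\ref{def:adv}, and the first equality in
each line of \eqref{eq:key}, apply to any number of classes and any
joint distribution of $(y,x,\tilde x)$. Enlarging $\Ra$ to $\Rb$
deletes from each event in \eqref{eq:key} exactly the outcomes whose
observation lies in $\D$. Therefore,
\begin{align*}
  \enom(\Rb)-\enom(\Ra)&=\Prob[\,y=h(x),\ x\in\D\,]\ge0,\\
  \eadv(\Ra)-\eadv(\Rb)&=\Prob[\,y\neq h(\tilde x),\
     \tilde x\in\D\,]\ge0.
\end{align*}
In particular, $\Prob$ may be the uniform distribution on a test set.
In the MNIST experiment of \cite[Section IV]{akp}, the classifier
abstains when its confidence is below a threshold, so the abstain
region grows with the threshold. The monotonicity observed there thus
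holds for every classifier and every dataset, provided that the
perturbed inputs are held fixed as the threshold varies.

\section{Conclusion and future work}\label{sec:end}

We derived the tradeoff of \cite{akp} by writing the nominal accuracy
and the adversarial error as integrals over the set where the
classifier answers. This form gives the exact change in each error and
the exact condition for strictness, and the argument does not depend
on the number of classes. The identities \eqref{eq:gaps} use the
assumption of \cite{akp} that the perturbed distributions are fixed. A
natural next step is to look for equally explicit formulas when the
attacker adapts to the abstain region, as in \cite{laidlaw}.

\end{document}
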